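# Self-Concordant Barriers for the Self-Dual Embedding of Convex Programs with Bounded Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that the conic formulation of a convex program with $m$ quadratic constraints has a self-concordant barrier with complexity value $O(m)$, whatever the number $n$ of variables. In this paper we extend this result to convex constraint functions with global Hessian bounds $0\preceq Q_i\preceq\nabla^2f_i\preceq H_i$ on $\Re^n$. The departure from the quadratic case is measured by $\omega(Q,H)=\operatorname{tr}[(H^+(H-Q))^3]$. We construct logarithmically homogeneous self-concordant barriers with complexity value $O(m+\sum_i\omega(Q_i,H_i))$ in general, $O(m+\omega(Q,H))$ when the constraints share one pair of bounds, and $O(m+n\delta^3)$ when $Q_i\succeq(1-\delta)H_i$. For one constraint, the order $1+\omega(Q,H)$ is optimal in the worst case for every pair $(Q,H)$. In the last class the worst case is exactly of order $\min\{n,m+n\delta^3\}$. The barriers are defined by integrals. They give bounds on the number of Newton steps for the self-dual embedding, but we do not bound the cost of a step.

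**Keywords:** Convex Programming, Convex Cones, Self-Dual Embedding, Self-Concordant Barrier Functions, Log-Concave Measures.

## 1 Introduction

In this paper we study the complexity value of barriers for the conic form of the convex program

$$(CP)\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad f_i(x)\le0,\ i=1,\dots,m.$$

The self-dual embedding of Ye, Todd and Mizuno [19], extended to general cones by Luo, Sturm and Zhang [10], removes the need for a feasible starting point. Zhang [20] applied it to $(CP)$ by means of the cone and the barrier

$$\mathcal K=\operatorname{cl}\{(p,q,x)\mid p>0,\ q\ge pf_i(x/p),\ i=1,\dots,m\},$$
$$F_0(p,q,x)=-m\log p-\sum_{i=1}^m\log(q-pf_i(x/p)).$$

His main result is that $F_0$ is self-concordant, with complexity value $O(m)$, when the $f_i$ are convex quadratic. Thus $O(\sqrt m\log\frac1\epsilon)$ iterations suffice in every dimension. The journal version of [20] asks for general conditions under which $F_0$ is self-concordant.

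For non-quadratic functions, the general bounds on the complexity value that we know of grow with the size of the problem. The universal barrier of Nesterov and Nemirovski [13] gives $O(n)$, and the constant was sharpened in [4, 7, 8]. For linear matrix inequalities, Song and Zhang [16] obtained an efficiently computable barrier with complexity value nearly linear in $n$. Barriers built by the compatibility calculus, see [13, Chapter 5] and [6], typically pay for the dimension or rank of a domain, or for each non-quadratic term.

We observe in Section 2 that for one $C^3$ constraint on $\Re^n$, the function $F_0$ is self-concordant only in the quadratic case. So the barrier has to be changed. Suppose that $0\preceq Q_i\preceq\nabla^2f_i\preceq H_i$ on $\Re^n$, and let

$$\omega(Q,H)=\operatorname{tr}\big[(H^+(H-Q))^3\big],$$

where $H^+$ is the pseudoinverse. This number is affine invariant, lies in $[0,n]$, and vanishes when $Q=H$. In Section 4 we prove that $\mathcal K$ has a self-concordant barrier with complexity value

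$$O\Big(m+\sum_i\omega(Q_i,H_i)\Big).$$

The bound improves to $O(m+\omega(Q,H))$ if the constraints share one pair $(Q,H)$. It can also be replaced by $O(m+n\delta^3)$ if $Q_i\succeq(1-\delta)H_i$ for all $i$. For quadratic constraints our barrier is a multiple of $F_0$.

As an example, take $m$ constraints formed from logistic or Huber losses on common data in the unit ball, with a ridge term $\frac\varrho2\|x\|^2$. The complexity value is then $O(m+1/\varrho)$, independently of both the dimension and the number of data points. Section 5 gives matching worst-case lower bounds. In particular, the exponent 3 is the correct one.

The main tool, proved in Section 3, is that $\log\int e^{S(\lambda,z)}d\lambda$ inherits self-concordance in $z$ from $S$ whenever $S$ is concave in $\lambda$. The resulting constant does not depend on any dimension. When $S$ is linear in $z$, this is the moment argument behind the universal and entropic barriers [13, 5, 4]. Logarithms of integrals were also used by Tunçel and Nemirovski [18] to obtain barriers for approximations of convex sets; here the set is represented exactly.

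Several other ideas are borrowed. Our tail estimate is a variant of Borell's lemma [2], and deriving Gaussian tails from the Prékopa–Leindler inequality goes back to Bobkov and Ledoux [1]. Our iterated integrals have the form of the Parisi recursion [17]. The lower bound uses Lindeberg's replacement method [9] to quantify an obstruction to smooth approximation of the kind found by Nemirovskii and Semenov [12]. The closest lower bounds for barriers are those of Bubeck, Cohen, Lee and Li [3], who change one coordinate at a time, and of Pirau and Hildebrand [14], who use partial minimization.

Our results concern barriers, and we do not claim that the iteration bounds are optimal among all algorithms. Indeed, Mehrotra and Sun [11] analysed an interior point method without self-concordance, under a uniform comparison of the Hessians at different points. Their bound depends on the comparison constant rather than on $n$. Our absolute constants are very large, and we have not tried to reduce them.

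## 2 Conic Formulation and Self-Concordant Barriers

Throughout, the $f_i$ are convex and differentiable on $\Re^n$. Let

$$\mathcal E=\{(q,x)\mid q\ge f_i(x),\ i=1,\dots,m\}.$$

Then $\mathcal K$ is the closed conic hull of $\{1\}\times\mathcal E$. Problem $(CP)$ is the minimization of $c^Tx$ over $\mathcal K$ subject to $p=1$, $q=0$ and $Ax=b$.

When a point $z$ and a direction $h$ are fixed, primes denote the derivatives of $t\mapsto\Phi(z+th)$ at $t=0$. A convex $C^3$ function is *$M$-self-concordant*, where $M\ge1$, if

$$|\Phi'''|\le2M(\Phi'')^{3/2}$$

for all $z$ and $h$. Let $\mathcal C\subseteq\Re^d$ be closed and convex with non-empty interior. A *self-concordant barrier* for $\mathcal C$ with *complexity value* $\nu$ is a 1-self-concordant function on $\operatorname{int}\mathcal C$ that tends to infinity at the boundary and satisfies $(\Phi')^2\le\nu\Phi''$. Singular Hessians are allowed. We need the following facts from [13, Sections 2.1, 2.3, 2.5 and Proposition 5.1.4].

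**Proposition 2.1** *Every such $\mathcal C$ has a self-concordant barrier with complexity value $O(d)$. If $\Phi$ is one with complexity value $\nu$, then the following hold.*

*(a) Restriction to an affine subspace meeting $\operatorname{int}\mathcal C$ preserves $\nu$. Complexity values add when barriers are added.*

*(b) For $z\in\operatorname{int}\mathcal C$, $\bar z\in\mathcal C$ and $0\le t<1$,*
$$\nabla\Phi(z)^T(\bar z-z)\le\nu,\qquad\Phi(z+t(\bar z-z))\le\Phi(z)-\nu\log(1-t).$$
*If $\Phi''=0$ at $z$ along $h$, then $z+\Re h\subseteq\mathcal C$.*

*(c) We have $\nu\ge1$ unless $\mathcal C=\Re^d$, and $\nu\ge d$ if $\mathcal C=\Re^d_+$.*

*(d) If $\nu\ge1$, then $400[\Phi(z/p)-2\nu\log p]$ is a logarithmically homogeneous self-concordant barrier, with complexity value $800\nu$, for the closed conic hull of $\{1\}\times\mathcal C$.*

We also use Prékopa's theorem [15]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

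The next observation explains why $F_0$ must be modified.

**Proposition 2.2** *If the $f_i$ are $C^3$ on $\Re^n$ and $F_0$ is $M$-self-concordant for some $M$, then $\sum_if_i$ is a polynomial of degree at most two.*

**Proof.** Take the point $(1,q,x)$ and the direction $(0,0,h)$. As $q\to\infty$, we have $F_0''=O(q^{-1})$ and $F_0'''=q^{-1}\sum_if_i'''+O(q^{-2})$. Self-concordance gives $|\sum_if_i'''|=O(q^{-1/2})$, so this sum is zero. **Q.E.D.**

From now on, $Q\preceq\nabla^2f\preceq H$ means that $f(x)-\frac12x^TQx$ and $\frac12x^THx-f(x)$ are convex on $\Re^n$, where $0\preceq Q\preceq H$. After a linear change of variables we may assume that

$$H\text{ is diagonal with entries in }\{0,1\},\qquad H-Q=\operatorname{diag}(\delta_1,\dots,\delta_n),\quad0\le\delta_l\le H_{ll}.\tag{1}$$

In these coordinates $\omega(Q,H)=\sum_l\delta_l^3$.

## 3 Barriers Defined by Integration

Let $\Lambda$ be an open convex set in a Euclidean space. Let $S:\Lambda\times\Re^d\to\Re$ be concave in $\lambda$, and convex and $C^3$ in $z$. Suppose that

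$$\Phi(z)=\log\int_\Lambda e^{S(\lambda,z)}\,d\lambda$$

is finite on an open convex set $\mathcal D$. Fix $z\in\mathcal D$ and $h$, and let $\mathbb E$ denote expectation under the density $e^{S(\lambda,z)-\Phi(z)}$. Define the following functions of $\lambda$:

$$w=S'-\mathbb ES',\qquad r=\sqrt{S''},\qquad D(t)=S(\lambda,z+th)-S(\lambda,z)-tS'\ge0.$$

Suppose that $S(\lambda,\cdot)$ is $M$-self-concordant on $\Re^d$. Along a line, the second derivative raised to the power $-1/2$ is then $M$-Lipschitz wherever it is finite. Hence $r=0$ forces $D\equiv0$. If $r>0$ and $t_0=1/(2Mr)$, the second derivative lies between $4r^2/9$ and $4r^2$ on $[-t_0,t_0]$. Integrating twice, and using convexity for $|t|\ge t_0$, gives

$$\frac1{18M^2}\le D(\pm t_0)\le\frac12,\qquad1+D(t)\ge\frac{r|t|}{9M}\quad\text{for all }t.\tag{2}$$

The last inequality also holds when $r=0$.

**Lemma 3.1** *Suppose that either all the functions $S(\lambda,\cdot)$ are $M$-self-concordant on $\Re^d$, or their second and third derivatives are uniformly bounded. Then $\Phi$ is $C^3$ on $\mathcal D$, and*

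$$\Phi'=\mathbb ES',\qquad\Phi''=\mathbb Er^2+\mathbb Ew^2,\qquad\Phi'''=\mathbb ES'''+3\,\mathbb E(wr^2)+\mathbb Ew^3.\tag{3}$$

**Proof.** Only differentiation under the integral needs justification. Given $z_0\in\mathcal D$, choose a simplex with vertices $z_j\in\mathcal D$ that contains a ball of radius $2\rho$ about $z_0$. Let $\|z-z_0\|\le\rho$ and $\|h\|=\rho$, and put $B=|S'|+\min\{D(1),D(-1)\}$. By convexity,

$$S(\lambda,z)+B\le\max_jS(\lambda,z_j).$$

Under either hypothesis, using (2) for the first, the derivatives of $e^S$ along $h$ of order at most three are bounded by a constant times $e^S(1+B)^3$. They are therefore bounded by a constant times the integrable function $\sum_je^{S(\lambda,z_j)}$. Polarization gives the same bound for mixed derivatives. **Q.E.D.**

We write $a^+=\max\{a,0\}$.

**Lemma 3.2** *Let $a$ be a real-valued concave function on an open convex set carrying a log-concave probability density. Then $\mathbb E(a^+)^3\le(15\,\mathbb E|a|)^3$.*

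**Proof.** We may assume that $R=\mathbb E|a|$ is positive and finite. By Prékopa's theorem, $G(v)=\Pr(a\ge v)$ is log-concave. Markov's inequality gives $G(-4R)\ge3/4$ and $G(4R)\le1/4$. Hence, for $v\ge4R$,

$$G(v)\le G(-4R)\Big(\frac{G(4R)}{G(-4R)}\Big)^{(v+4R)/(8R)}\le e^{-v/(8R)}.$$

Therefore $\mathbb E(a^+)^3=\int_0^\infty3v^2G(v)\,dv\le(4R)^3+6(8R)^3\le(15R)^3$. **Q.E.D.**

The derivative $S'$ need be neither convex nor concave in $\lambda$, so Lemma 3.2 does not apply to it directly. We shall bound $S'$ and $-S'$ from above by concave functions of $\lambda$ and one more variable.

**Theorem 3.3** *If every $S(\lambda,\cdot)$ is $M$-self-concordant on $\Re^d$, then $\Phi$ is $10^9M^7$-self-concordant on $\mathcal D$.*

**Proof.** Let $u$ be a standard exponential random variable independent of $\lambda$, and let $s=u-S(\lambda,z)$. The pair $(\lambda,s)$ has density proportional to $e^{-s}$ on the open convex set $\{s+S(\lambda,z)>0\}$. This density is log-concave. Define

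$$a_\pm(\lambda,s)=\mp\,\mathbb ES'+\inf_{t>0}\frac{s+S(\lambda,z\pm th)}t.$$

As infima of concave functions, $a_+$ and $a_-$ are concave. Moreover,

$$a_\pm=\pm w+\rho_\pm,\qquad\text{where}\quad\rho_\pm=\inf_{t>0}\frac{u+D(\pm t)}t.$$

By (2), and trivially when $r=0$,

$$0\le\rho_\pm\le Mr(2u+1),\qquad\rho_\pm\ge\frac r{9M}\quad\text{if }u\ge1.$$

Let $\sigma^2=\Phi''=\mathbb Er^2+\mathbb Ew^2$. Then $\mathbb E|a_\pm|\le\mathbb E|w|+3M\,\mathbb Er\le4M\sigma$, and Lemma 3.2 gives

$$\mathbb E(a_\pm^+)^3\le(60M\sigma)^3.$$

On the event $u\ge1$ we have $|w|+r/(9M)\le\max\{a_+,a_-\}$. This event has probability $1/e$ and is independent of $\lambda$. Hence

$$\mathbb E\Big(|w|+\frac r{9M}\Big)^3\le2e(60M\sigma)^3.$$

Finally, (3) and $|S'''|\le2Mr^3$ yield

$$|\Phi'''|\le2M\,\mathbb E(|w|+r)^3\le2M(9M)^3\cdot2e(60M\sigma)^3\le2\cdot10^9M^7\sigma^3.$$

**Q.E.D.**

We now return to $\mathcal K$. For $\lambda\in\Re^m_{++}$, a subscript $\lambda$ denotes a weighted sum, as in $f_\lambda=\sum_i\lambda_if_i$. The all-ones vector is denoted by $\mathbf 1$.

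**Proposition 3.4** *Let $S:\Re^m_{++}\times\Re^n\to\Re$ and $k\ge0$ satisfy the following conditions.*

*(S1) $S$ is concave in $\lambda$.*

*(S2) $S$ is $M$-self-concordant in $x$ on $\Re^n$.*

*(S3) For each $\lambda$, the function $S(p\lambda,x/p)-k\log p$ is convex in $(p,x)\in\Re_{++}\times\Re^n$.*

*(S4) For each $x$, the function $I(\lambda)=\exp(S(\lambda,x)-f_\lambda(x))$ is bounded above by a polynomial, and is bounded away from zero on $\{\lambda\ge\mathbf 1\}$.*

*Define*

$$\Phi(q,x)=\log\int_{\Re^m_{++}}e^{S(\lambda,x)-q\mathbf 1^T\lambda}d\lambda,\qquad F(p,q,x)=\Phi(q/p,x/p)-2(m+k)\log p.\tag{4}$$

*There is a constant $C$, depending only on $M$, such that $CF$ is a logarithmically homogeneous self-concordant barrier for $\mathcal K$ with complexity value $2C(m+k)$.*

**Proof.** The integrand equals $I(\lambda)\exp(-\sum_i\lambda_i(q-f_i(x)))$. By (S4), the integral is finite exactly on $\operatorname{int}\mathcal E$. Fatou's lemma then shows that $\Phi$ tends to infinity at the boundary of $\mathcal E$. By Theorem 3.3, $\Phi$ is $M'$-self-concordant with $M'=10^9M^7$.

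Replacing $\lambda$ by $p\lambda$ in the integral gives

$$\Phi(q/p,x/p)-(m+k)\log p=\log\int e^{S(p\lambda,x/p)-k\log p-q\mathbf 1^T\lambda}d\lambda.$$

The right-hand side is convex in $(p,q,x)$ by (S3) and Hölder's inequality. Write $z=(q,x)$, and differentiate the left-hand side twice at $(1,z)$ in the direction $(\alpha,h+\alpha z)$. We obtain

$$\Phi''-2\alpha\Phi'+(m+k)\alpha^2\ge0\quad\text{for all }\alpha\in\Re.$$

Hence $(\Phi')^2\le(m+k)\Phi''$. So $M'^2\Phi$ is a self-concordant barrier for $\mathcal E$ with complexity value $M'^2(m+k)$. Proposition 2.1(d) gives the claim with $C=400M'^2$. **Q.E.D.**

For quadratic constraints one may take $S=f_\lambda$ and $k=0$. Then (4) gives exactly $F=F_0$.

## 4 The Self-Concordant Property for Non-Quadratic Constraints

Suppose that $Q_i\preceq\nabla^2f_i\preceq H_i$, and put $R_i=H_i-Q_i$. Split $f_i=\phi_i+g_i$, where

$$\phi_i(x)=f_i(0)+\nabla f_i(0)^Tx+\tfrac12x^TQ_ix.$$

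Then $g_i\ge0$, $g_i(0)=0$, and $0\preceq\nabla^2g_i\preceq R_i$. Our plan is to smooth $g_\lambda$ just enough for $\phi_\lambda$ to control its third derivative. The amount of smoothing will depend on the direction.

Consider subspaces $U_0\subseteq\dots\subseteq U_J=\Re^n$ and positive weights $\gamma_0=1,\gamma_1,\dots,\gamma_J$. We call this chain *admissible* if, for all $\lambda\in\Re^m_{++}$ and $h\in\Re^n$,

$$\sum_{j=1}^J\gamma_j^{-1/3}v_j\le4h^TQ_\lambda h,\qquad\text{where}\quad v_j=\min_{y\in U_{j-1}}(h-y)^TR_\lambda(h-y).\tag{5}$$

Let $V$ be the span of all the gradients $\nabla g_i(x)$, and set $U_{-1}=\{0\}$. Let $V_j$ be the orthogonal complement of $V\cap U_j^\perp$ in $V\cap U_{j-1}^\perp$. Then $V=V_0\oplus\dots\oplus V_J$, we have $V_l\perp U_{j-1}$ for $l\ge j$, and

$$k:=\sum_{j=0}^J\gamma_j\dim V_j\le\sum_{j=0}^J\gamma_j(\dim U_j-\dim U_{j-1}).\tag{6}$$

Write $\xi\in V$ as $(\xi_0,\dots,\xi_J)$ with $\xi_j\in V_j$. For a measurable function $\psi\ge0$ on $V$, set

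$$\psi_J=\psi,\qquad\psi_{j-1}=\Big(\int_{V_j}\psi_j^{1/\gamma_j}d\xi_j\Big)^{\gamma_j},\qquad\mathcal N[\psi]=\psi_{-1}.$$

Integration over a zero subspace means evaluation at $0$. The functional $\mathcal N$ is monotone, positively homogeneous, translation invariant, and unaffected by changes on null sets. It also satisfies

$$\mathcal N[\psi(\cdot/p)]=p^k\mathcal N[\psi]\quad\text{for }p>0.\tag{7}$$

If $\psi$ is log-convex in a parameter, so is $\mathcal N[\psi]$, by Hölder's inequality. If $\psi$ is jointly log-concave in $\xi$ and a parameter, then $\mathcal N[\psi]$ is log-concave in the parameter, by Prékopa's theorem.

We use the conjugate with the usual sign, $g_\lambda^*(\xi)=\sup_y\{\xi^Ty-g_\lambda(y)\}$, and define

$$S(\lambda,x)=\phi_\lambda(x)+\log\mathcal N\big[\exp(\xi^Tx-g_\lambda^*(\xi))\big].\tag{8}$$

**Lemma 4.1** *The function (8) is finite and satisfies (S1), (S3) and (S4), with $k$ given by (6).*

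**Proof.** The convex set $\operatorname{dom}g_\lambda^*$ contains $0$ and every $\lambda_i\nabla g_i(x)$, because $g_\lambda\ge\lambda_ig_i$. So it has non-empty interior relative to $V$. Since $g_\lambda$ is bounded on bounded sets,

$$\xi^Tx-g_\lambda^*(\xi)\le C(\lambda,x)-\sum_j\|\xi_j\|.\tag{9}$$

Thus $S$ is finite. The function $g_\lambda^*(\xi)$ is a supremum of linear functions of $(\lambda,\xi)$, so it is jointly convex. This gives (S1).

Next, $g_{p\lambda}^*(\xi)=pg_\lambda^*(\xi/p)$, and (7) gives

$$S(p\lambda,x/p)-k\log p=p\phi_\lambda(x/p)+\log\mathcal N\big[\exp(\xi^Tx-pg_\lambda^*(\xi))\big].$$

Both terms are convex in $(p,x)$, which proves (S3).

For (S4), fix $x$ and let $B_i(y)=g_i(x+y)-g_i(x)-\nabla g_i(x)^Ty\ge0$. Translating $\xi$ by $\nabla g_\lambda(x)\in V$ shows that

$$I(\lambda)=\mathcal N[\exp(-B_\lambda^*)].$$

Hence $I$ is nondecreasing in each $\lambda_i$. Since $B_\lambda^*\ge0$, for $\rho\ge1$ we have $B_{\rho\lambda}^*(\xi)=\rho B_\lambda^*(\xi/\rho)\ge B_\lambda^*(\xi/\rho)$. By (7), $I(\rho\lambda)\le\rho^kI(\lambda)$. Therefore

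$$I(\lambda)\le\max\{1,\|\lambda\|_\infty\}^kI(\mathbf 1),$$

and $I(\lambda)\ge I(\mathbf 1)>0$ for $\lambda\ge\mathbf 1$. **Q.E.D.**

**Lemma 4.2** *For an admissible chain, the function (8) satisfies (S2) with an absolute constant $M$.*

**Proof.** Fix $\lambda$. Let $\Theta_J$ be the interior of $V\cap\operatorname{dom}g_\lambda^*$ relative to $V$, and let $\Theta_j$ be its projection onto $V_0\oplus\dots\oplus V_j$. Define functions $L_j$ on $\Theta_j\times\Re^n$ by

$$L_J=\xi^Tx-g_\lambda^*(\xi),\qquad L_{j-1}=\gamma_j\log\int e^{L_j/\gamma_j}d\xi_j\quad(1\le j\le J),$$

where each integral is over a fibre of $\Theta_j$. These functions are finite by (9), concave in $\xi$, and convex in $x$. The boundary of a convex set is a null set, so

$$S(\lambda,x)=\log\int_{\Theta_0}e^{\phi_\lambda(x)+L_0(\xi_0,x)}d\xi_0.\tag{10}$$

*Step 1: second derivatives.* Fix $h$ and $j\ge1$. We claim that

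$$t\mapsto L_l(\xi,x+th)-\tfrac12v_jt^2\quad\text{is concave whenever }l\ge j-1.\tag{11}$$

Let $\bar y\in U_{j-1}$ attain the minimum in (5), and let $\bar h=h-\bar y$. The function

$$L_J(\xi,x+t\bar h)-\tfrac12v_jt^2=\inf_y\Big\{g_\lambda(x+y+t\bar h)-\tfrac12v_jt^2-\xi^Ty\Big\}$$

is jointly concave in $(\xi,t)$, because $\bar h^TR_\lambda\bar h=v_j$. By Prékopa's theorem, so is $L_l(\xi,x+t\bar h)-\frac12v_jt^2$ for every $l$. If $l\ge j-1$, all the variables integrated out in $L_l$ are orthogonal to $\bar y$. Hence

$$L_l(\xi,x+th)=L_l(\xi,x+t\bar h)+t\xi^T\bar y,$$

and (11) follows.

*Step 2: third derivatives.* We show by downward induction that $L_j$ is $C^3$ in $x$ and that

$$|L_j'''|\le11\sum_{l>j}\gamma_l^{-1/2}v_l^{3/2}.\tag{12}$$

This is clear for $j=J$. Suppose it holds for some $j\ge1$, and write $\gamma=\gamma_j$ and $v=v_j$. If $V_j=\{0\}$, then $L_{j-1}=L_j$ and there is nothing to prove.

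Otherwise, (11) gives $0\le L_j''\le v\le h^TR_\lambda h$. Together with (12), this allows us to apply Lemma 3.1 to $L_j/\gamma$, with integration variable $\xi_j$. With $w=L_j'-\mathbb EL_j'$, we obtain $L_{j-1}'=\mathbb EL_j'$ and

$$L_{j-1}'''=\mathbb EL_j'''+3\gamma^{-1}\mathbb E(wL_j'')+\gamma^{-2}\mathbb Ew^3.\tag{13}$$

Convexity of $L_j$ in $x$, followed by (11) with $l=j-1$, gives

$$\gamma\log\mathbb Ee^{tw/\gamma}\le L_{j-1}(x+th)-L_{j-1}(x)-tL_{j-1}'\le\tfrac12vt^2.$$

If $v=0$, this forces $w=0$ almost surely. If $v>0$, taking $t=\pm\sqrt{\gamma/v}$ gives $\mathbb E\cosh(w/\sqrt{\gamma v})\le e^{1/2}$. Since $|s|^3\le3\cosh s$, in both cases

$$\mathbb E|w|^3\le5(\gamma v)^{3/2},\qquad\mathbb E|w|\le2(\gamma v)^{1/2}.$$

The last two terms of (13) are therefore at most $(6+5)\gamma^{-1/2}v^{3/2}$ in absolute value. This completes the induction.

*Step 3.* By (12) and (5),

$$|L_0'''|\le11\Big(\sum_{j=1}^J\gamma_j^{-1/3}v_j\Big)^{3/2}\le88(h^TQ_\lambda h)^{3/2}.$$

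Since $\phi_\lambda'''=0$ and $(\phi_\lambda+L_0)''\ge h^TQ_\lambda h$, the function $\phi_\lambda+L_0$ is 44-self-concordant in $x$. If $V_0=\{0\}$, this function is $S(\lambda,\cdot)$. Otherwise, apply Theorem 3.3 to (10). **Q.E.D.**

It remains to choose the chain. This gives our main result.

**Theorem 4.3** *Let $f_1,\dots,f_m$ be convex functions on $\Re^n$ with $0\preceq Q_i\preceq\nabla^2f_i\preceq H_i$. There is an absolute constant $C$ such that $\mathcal K$ has a logarithmically homogeneous self-concordant barrier with complexity value at most $C(m+\Omega)$, in each of the following cases:*

*(i) $\Omega=\sum_{i=1}^m\omega(Q_i,H_i)$, with no further assumption;*

*(ii) $\Omega=\omega(Q,H)$, if $(Q_i,H_i)=(Q,H)$ for all $i$;*

*(iii) $\Omega=n\delta^3$, if $0\le\delta\le1$ and $Q_i\succeq(1-\delta)H_i$ for all $i$.*

**Proof.** By Lemmas 4.1 and 4.2 and Proposition 3.4, any admissible chain gives complexity value $O(m+k)$.

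For (ii), use the coordinates (1). Choose $J\ge1$ with $8^{-J}n\le1$, and let $\gamma_j=8^{-j}$. For $0\le j<J$, let $U_j$ be spanned by the coordinate vectors whose indices $l$ satisfy $\delta_l>2^{-j-1}$. Then

$$\sum_{j=1}^J\gamma_j^{-1/3}v_j=(\mathbf 1^T\lambda)\sum_{j=1}^J2^j\sum_{l:\,\delta_l\le2^{-j}}\delta_lh_l^2\le2(\mathbf 1^T\lambda)\sum_{l:\,0<\delta_l\le1/2}h_l^2\le4h^TQ_\lambda h.$$

The last step uses $Q_{ll}=1-\delta_l\ge1/2$ for the indices concerned. So the chain is admissible. A coordinate $l$ that first appears in $U_j$ with $j<J$ contributes $8^{-j}<8\delta_l^3$ to the bound (6). The remaining coordinates contribute at most 1 in total. Hence $k\le8\omega(Q,H)+1$.

For (i), apply (ii) to each constraint separately and add the barriers.

For (iii), the case $\delta=0$ follows from (i). If $0<\delta\le1/2$, take $J=1$, $U_0=\{0\}$ and $\gamma_1=\delta^3$. Then

$$\gamma_1^{-1/3}v_1=\delta^{-1}h^TR_\lambda h\le h^TH_\lambda h\le2h^TQ_\lambda h,$$

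and $k\le n\delta^3$. If $\delta>1/2$, take $J=0$. Condition (5) is then vacuous, and $k\le n\le8n\delta^3$. **Q.E.D.**

For quadratic constraints, take $Q_i=H_i$. Then $V=\{0\}$, and we recover Zhang's theorem with a multiple of his barrier.

For a non-quadratic example, let

$$f_i(x)=\frac\varrho2\|x\|^2+\frac1N\sum_{j=1}^N\ell_{ij}(a_j^Tx),\qquad\varrho>0,\quad\|a_j\|\le1,\quad0\le\ell_{ij}''\le1.\tag{14}$$

Take $Q=\varrho I$ and $H=Q+\frac1N\sum_ja_ja_j^T$. Then $\omega(Q,H)\le\operatorname{tr}(H-Q)/\varrho\le1/\varrho$. So the complexity value is $O(m+1/\varrho)$ for all $n$ and $N$.

Now let $F$ be a barrier from Theorem 4.3, with complexity value $\nu$, and let $F^*(\bar s)=\sup_{\bar x}\{-\bar s^T\bar x-F(\bar x)\}$. Consider the embedding $(SD)$ of [20, Section 2], in which the residuals are proportional to a variable $\theta$ whose optimal value is zero.

**Corollary 4.4** *Under the assumptions of Theorem 4.3, suppose that $\mathcal K$ is pointed and $A$ has full row rank. Let $0<\epsilon\le1/2$. Given the derivatives of $F$ and $F^*$, the short-step path-following method finds a feasible solution of $(SD)$ with $\theta\le\epsilon$ in $O(\sqrt{m+\Omega}\,\log\frac1\epsilon)$ Newton steps. No feasible solution of $(CP)$ is needed.*

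**Proof.** Take any $\bar x^0\in\operatorname{int}\mathcal K$ and $\bar s^0=-\nabla F(\bar x^0)$. By [20, Equation (10)], the trivial solution of $(SD)$ is then the central point with $\mu=1$, and the objective is $(\nu+1)\theta$. The barrier $F(\bar x)+F^*(\bar s)-\log\tau-\log\kappa$ of $(SD)$ has complexity value $2(\nu+1)$. By [13, Chapter 3], each Newton step reduces $\mu$ by a factor $1-c_0/\sqrt\nu$, for an absolute constant $c_0>0$, and keeps the objective at $O(\nu\mu)$. Thus $\theta=O(\mu)$ throughout. **Q.E.D.**

Pointedness can always be arranged. Add a variable $x_{n+1}$ and the constraint $\|x\|^2-x_{n+1}\le0$, whose barrier increases $\nu$ by $O(1)$.

The integrals in (8) have high dimension. For a strongly convex constraint there is a more explicit barrier, of the same order whenever $H\preceq2Q$. We normalize the coordinates so that $Q=I$.

**Proposition 4.5** *Let $m=1$, and let $f=\phi+g$ be $C^2$ with $I\preceq\nabla^2f\preceq I+R$. Put $\tilde\omega=\operatorname{tr}R^3$, and let $Z$ be a standard Gaussian vector. Then*

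$$S(\lambda,x)=\lambda\phi(x)+\lambda\,\mathbb Eg(x+\lambda^{-1/2}RZ)+\tfrac14\tilde\omega\log\lambda$$

*satisfies (S1)–(S4) with $M=35$ and $k=\tilde\omega/2$. Hence a multiple of (4) is a self-concordant barrier for $\mathcal K$ with complexity value $O(1+\tilde\omega)$.*

**Proof.** The function $\bar g(x,\sigma)=\mathbb Eg(x+\sigma RZ)$ is jointly convex and is even in $\sigma$. For $\sigma>0$,

$$0\le\bar g_{\sigma\sigma}\le\tilde\omega,\qquad0\le\bar g_\sigma\le\tilde\omega\sigma,\qquad0\le\bar g-g\le\tfrac12\tilde\omega\sigma^2.$$

Set $\sigma=\lambda^{-1/2}$. The last bound gives (S4). The second derivative of $\lambda\bar g(x,\lambda^{-1/2})$ in $\lambda$ is

$$\frac{\bar g_{\sigma\sigma}-\bar g_\sigma/\sigma}{4\lambda^2}\le\frac{\tilde\omega}{4\lambda^2},$$

which gives (S1).

For (S3), consider the convex function $P(p,x,s)=p\bar g(x/p,s/p)$ at $s=\sqrt{p/\lambda}$. Along a line on which $p$ has slope $p'$,

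$$(\lambda P)''\ge\lambda P_ss''\ge-\lambda\,\frac{\tilde\omega s}p\cdot\frac{s\,p'^2}{4p^2}=-\frac{\tilde\omega p'^2}{4p^2}.$$

Up to a constant, $S(p\lambda,x/p)-k\log p$ equals $\lambda p\phi(x/p)+\lambda P-\frac14\tilde\omega\log p$. It is therefore convex.

For (S2), note that $g$ depends only on the component of $x$ in the range of $R$. So $\bar g$ is smooth in $x$, and it suffices to consider directions in that range. Let $T=\nabla_x^3\bar g$. Gaussian integration by parts gives

$$|T[h_1,h_2,h_3]|\le\sigma^{-1}\|R^+h_1\|\,\|R^{1/2}h_2\|\,\|R^{1/2}h_3\|.$$

Write $h=\sum_{j\in\mathbb Z}h^{(j)}$, where $h^{(j)}$ belongs to the eigenvalues of $R$ in $(2^{-j-1},2^{-j}]$. Expand $T[h,h,h]$, and use symmetry to put the smallest index in the first argument. By Young's convolution inequality,

$$|T[h,h,h]|\le\frac6\sigma\sum_j\|h^{(j)}\|\Big(\sum_{l\ge j}2^{-(l-j)/2}\|h^{(l)}\|\Big)^2\le\frac{6\|h\|^3}{\sigma(1-2^{-1/2})^2}\le\frac{70}\sigma\|h\|^3.$$

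Thus $|S'''|\le70\lambda^{3/2}\|h\|^3\le70(S'')^{3/2}$. **Q.E.D.**

For a function of the form (14) with $C^2$ losses, the Gaussian average is a sum of $N$ univariate integrals. The barrier then requires one further univariate integration, over $\lambda$. Several constraints are handled by adding their barriers.

## 5 Tightness of the Complexity Values

We now bound the complexity value of an arbitrary self-concordant barrier from below. The idea is that a barrier provides uniform approximations, with small third derivatives, to a Moreau envelope of the constraint function. Such approximations can hardly distinguish two product distributions with the same first two moments.

**Lemma 5.1** *Let $f_1,\dots,f_m\ge0$ be convex on $\Re^n$, and let*

$$\mathcal C=\{(u,y)\in\Re^m\times\Re^n\mid u_i\ge f_i(y),\ i=1,\dots,m\},\qquad\hat f(x)=\min_y\Big\{\sum_if_i(y)+\tfrac12\|x-y\|^2\Big\}.$$

*Let $X$ and $Y$ be finitely supported random vectors, each with independent coordinates, such that $\mathbb EX_l=\mathbb EY_l$ and $\mathbb EX_l^2=\mathbb EY_l^2$ for all $l$. Put*

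$$\Gamma=|\mathbb E\hat f(X)-\mathbb E\hat f(Y)|,\qquad\beta=\sum_l\big(\mathbb E|X_l|^3+\mathbb E|Y_l|^3\big).$$

*If $\Gamma>0$, then every self-concordant barrier for $\mathcal C$ has complexity value $\nu\ge7\Gamma^3/\beta^2$.*

**Proof.** Let $\Psi$ be such a barrier. Write $z=(u,y)$, and for $\eta>0$ define

$$c_x(z)=\mathbf 1^Tu+\tfrac12\|x-y\|^2,\qquad G_\eta(x)=\min_z\{\Psi(z)+\eta c_x(z)\}.$$

By Proposition 2.1(b), $\Psi$ decreases at most logarithmically at infinity, whereas $c_x$ grows at least linearly on $\mathcal C$. So the minimum is attained. The Hessian of the minimized function is positive definite, since $\mathcal C$ contains no line on which $y$ is constant. Hence the minimizer $z$ is a $C^2$ function of $(x,\eta)$, and

$$\nabla\Psi(z)=-\eta(\mathbf 1,y-x),\qquad\nabla G_\eta(x)=\eta(x-y),\qquad\partial_\eta G_\eta(x)=c_x(z).$$

Differentiating the first identity once and twice along $x+th$ gives

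$$\nabla^2\Psi\,z'=\eta(0,h-y'),\qquad\nabla^3\Psi[z',z',\cdot]+\nabla^2\Psi\,z''=-\eta(0,y'').$$

Taking inner products with $z'$, we find

$$\nabla^2\Psi[z',z']=\eta\,y'^T(h-y')\le\tfrac14\eta\|h\|^2,\qquad\nabla^3\Psi[z',z',z']=-\eta h^Ty''=G_\eta'''.$$

Self-concordance now yields $|G_\eta'''|\le\frac14\eta^{3/2}\|h\|^3$.

For every $\bar z\in\mathcal C$, convexity and Proposition 2.1(b) give

$$\eta(c_x(z)-c_x(\bar z))\le\nabla\Psi(z)^T(\bar z-z)\le\nu.$$

Therefore $\hat f\le\partial_\eta G_\eta\le\hat f+\nu/\eta$. It follows that $\Delta=G_{2\eta}-G_\eta$ satisfies

$$0\le\Delta-\eta\hat f\le\nu\log2,\qquad|\Delta'''|\le\eta^{3/2}\|h\|^3.$$

Take $X$ and $Y$ independent, and replace the coordinates of $X$ by those of $Y$ one at a time. At each step, expand $\Delta$ to second order about zero in the coordinate being replaced. The terms of degree at most two have equal expectations, so

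$$|\mathbb E\Delta(X)-\mathbb E\Delta(Y)|\le\eta^{3/2}\beta/6.$$

Hence $\eta\Gamma\le\nu\log2+\eta^{3/2}\beta/6$. Choosing $\sqrt\eta=4\Gamma/\beta$ gives $\nu\log2\ge16\Gamma^3/(3\beta^2)$. **Q.E.D.**

**Theorem 5.2** *The following hold, with $C^\infty$ constraint functions in all the lower bounds.*

*(a) For every $m\ge1$ and every pair $0\preceq Q\preceq H$, there are constraints with $Q\preceq\nabla^2f_i\preceq H$ for which every self-concordant barrier for $\mathcal K$ has $\nu\ge\max\{1,10^{-4}\omega(Q,H)\}$.*

*(b) For any $m$ pairs $0\preceq Q_i\preceq H_i$, there are constraints $f_i(y_i)-u_i\le0$ in disjoint groups of variables $(y_i,u_i)$, with $Q_i\preceq\nabla^2f_i\preceq H_i$, for which every self-concordant barrier for $\mathcal K$ has $\nu\ge\max\{m,10^{-4}\sum_i\omega(Q_i,H_i)\}$.*

*(c) Fix $n,m\ge1$ and $0\le\delta\le1$. Over the systems in Theorem 4.3(iii), the worst case of the least complexity value of $\mathcal K$ is $\min\{n,m+n\delta^3\}$, up to absolute constant factors.*

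**Proof.** For (a), Proposition 2.1(c) lets us assume that $\omega=\omega(Q,H)>0$. In the coordinates (1), let all the constraint functions equal

$$f(y)=\tfrac12y^TQy+\tfrac12\sum_l\delta_l(y_l^+)^2.$$

Then $Q\preceq\nabla^2f\preceq H$. The section $p=1$ of $\mathcal K$ is the epigraph of $f$, so we may apply Lemma 5.1 with this single function. Minimizing coordinate by coordinate gives

$$\hat f(x)=(\text{a quadratic form})+\sum_l\frac{\delta_l}{4(2-\delta_l)}(x_l^+)^2.$$

Let $X_l$ equal $3\delta_l$ with probability $1/4$ and $-\delta_l$ with probability $3/4$, and let $Y$ have the distribution of $-X$. The first two moments agree, and $\mathbb E(X_l^+)^2-\mathbb E(Y_l^+)^2=\frac32\delta_l^2$. Thus

$$\Gamma\ge\tfrac3{16}\omega,\qquad\beta=15\omega,\qquad\nu\ge7\Gamma^3/\beta^2\ge2\cdot10^{-4}\omega.$$

To obtain a $C^\infty$ example, convolve $f$ with a smooth, symmetric probability density of small support. This preserves nonnegativity and the Hessian bounds. It changes $f$, and hence $\hat f$, by a uniformly small amount, so the bound $10^{-4}\omega$ survives.

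For (b), make the same choice in each group of variables. The section $p=1$, $q=0$ of $\mathcal K$ is the set $\mathcal C$ of Lemma 5.1. The calculation above applies with $\omega$ replaced by $\sum_i\omega(Q_i,H_i)$. Fixing all the $y_i$ leaves a translate of $\Re^m_+$, so also $\nu\ge m$.

For (c), the upper bound follows from Theorem 4.3(iii) and Proposition 2.1. Part (a), with $H=I$ and $Q=(1-\delta)I$, gives the lower bound $10^{-4}n\delta^3$. The linear constraints $-x_i\le0$ for $i\le\min\{m,n\}$, repeated if necessary, give the lower bound $\min\{m,n\}$. The larger of these two bounds is at least an absolute constant times $\min\{n,m+n\delta^3\}$. **Q.E.D.**

Theorems 4.3 and 5.2 determine how far the quadratic assumption in [20] can be relaxed in terms of Hessian bounds. For a family of pairs $(Q,H)$ of arbitrary sizes, the complexity value $O(m)$ is available for all $m$ and all constraints obeying a common pair of bounds if and only if $\omega(Q,H)$ is bounded over the family. If only the relative gap $\delta$ is prescribed, then it is available in the worst case exactly when $\delta=O((m/n)^{1/3})$.
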